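# Targeted Exploration and Gain Scheduling Are Near-Optimal for Minimum-Variance Dual Control of Fully Actuated Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Bayesian dual control of an $n$-dimensional linear system with Gaussian noise and a known input matrix of full row rank. The rows of the unknown state matrix are independent Gaussians with an arbitrary common covariance, and the cost is the state energy from a zero initial state. We show that a gain-scheduled controller with $O(\log^2 n)$ steps of targeted exploration attains the optimal regret over all causal policies up to a factor $O(\log^2 n)$. This holds for every such prior and every horizon $T\ge 4n$, without a stabilizing initial controller. The design needs one eigendecomposition and one scalar equation, and it yields an explicit formula for the optimal regret up to the same factor. The exploration phase cannot be omitted: certainty equivalence is always within $O(\sqrt n)$ of the optimum, and this is tight up to logarithmic factors.

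## I. Introduction

In *dual control*, one input must both regulate an uncertain system and reveal its parameters [1]. The best compromise solves a dynamic program over posterior distributions, which is out of reach in more than a few dimensions. Many tractable substitutes have been proposed [2], but their distance from the optimal policy is rarely known.

Direct analyses of the optimal policy cover special situations. Certainty equivalence is optimal in linear-quadratic problems where the input does not affect the estimation error [3]. When it does, the Bellman recursion generally has no closed form even for a scalar static model [4]. Almost optimal regret has been achieved for a scalar continuous-time system [5], and explicit solutions exist for certain minimax formulations [6], [7].

A second line of work compares adaptive controllers with one that knows the system. For a known input matrix, the self-tuning regulator [8] and its relatives have regret logarithmic in the horizon [9], [10]. These results are asymptotic or start from a stabilizing controller. Without one, Chen and Hazan [11] proved worst-case start-up costs between $2^{\Omega(\mathcal L)}$ and $2^{O(\mathcal L\log\mathcal L)}$ for systems of size $\mathcal L$. Their lower bound uses a fully actuated system with a Gaussian state matrix. Such bounds do not determine what is achievable for a given prior.

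*Targeted* exploration designs the probing signal from the current uncertainty [12], [13]. Venkatasubramanian, Köhler, Berberich and Allgöwer [14] combined it with a controller scheduled on the future parameter estimate, so that both can be designed in advance. Later work supplies excitation guarantees [15] and finite-sample guarantees [16]. These designs need a stable or robustly stabilized plant. They minimize a bound within a chosen family of strategies, which leaves open how much the architecture loses against an optimal dual controller.

We answer this question for minimum-variance control with a known input matrix of full row rank, a matrix-normal prior, and a horizon $T\ge4n$. With the scheduling variable refreshed at every step, a suitable design loses at most a factor $O(\log^2n)$, uniformly over priors (Theorem 1). Without exploration, the worst-case loss is $\sqrt n$ up to logarithms (Theorem 2). For weak priors, the same design reaches a robust performance certificate at nearly the least possible cost (Corollary 1). We are not aware of an earlier polylogarithmic approximation of Bayes-optimal dual control that holds for all such priors.

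Section II states the problem and Section III collects the tools. Section IV presents the algorithm and its analysis, and Section V concludes.

## II. Problem Statement

*Notation.* We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. The $j$th elementary symmetric polynomial of the eigenvalues of $P$ is $e_j(P)$. The letters $c,C$ denote positive universal constants, which may change between occurrences. We put
$$\ell=6+\lceil\log n\rceil,\qquad \langle f\rangle=\int_0^\infty e^{-t}f(t)\,dt .$$

*Setting.* The system is
$$x_{k+1}=A_{tr}x_k+Bu_k+w_k,\qquad x_0=0,\tag{1}$$
with $x_k\in\mathbb R^n$ and independent $w_k\sim\mathcal N(0,\sigma_w^2I)$. The level $\sigma_w>0$ is known, and we rescale states and inputs so that $\sigma_w=1$.

**Assumption 1.** The matrix $B$ is known and has a right inverse $B^\dagger$. The matrix $A_{tr}$ is independent of the noise and has mean $\hat A_0$. Its rows are independent Gaussians with common covariance $D_0^{-1}\succ0$.

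This is the covariance structure produced by least squares in [12]–[15]. No bound on $\hat A_0$ or $D_0$ is assumed.

*Control goal.* A policy chooses $u_k$ from $x_0,\dots,x_k$ and an independent random seed. These generate the $\sigma$-field $\mathcal F_k$. A controller that knows $A_{tr}$ achieves $\mathbb E|x_k|^2=n$, so we define the regret per coordinate as
$$R_T=\frac1n\,\mathbb E\sum_{k=1}^T|x_k|^2-T .$$
The expectation includes the prior. Let $R_T^\star$ be the infimum over all policies. We seek an explicit policy whose regret is comparable to $R_T^\star$. Assumption 1 and $T\ge4n$ are in force throughout.

## III. Preliminaries

### A. Uncertainty measure

Let $D_{-1}=D_0$, and define
$$D_k=D_0+\sum_{j=1}^kx_jx_j^\top,\qquad \hat A_{k+1}=\hat A_k+(x_{k+1}-\hat A_kx_k-Bu_k)x_k^\top D_k^{-1}.$$
The first lemma is standard, compare [12].

**Lemma 1.** Given $\mathcal F_k$, the matrix $A_{tr}$ has mean $\hat A_k$ and independent Gaussian rows with covariance $D_{k-1}^{-1}$. Hence
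$$x_{k+1}=m_k+s_kg_k,\qquad m_k=\hat A_kx_k+Bu_k,\qquad s_k^2=1+x_k^\top D_{k-1}^{-1}x_k=\frac{\det D_k}{\det D_{k-1}},$$
where $g_k\sim\mathcal N(0,I)$ is independent of $\mathcal F_k$. In particular,
$$R_T=\sum_{k=0}^{T-1}\mathbb E\big[s_k^2-1+|m_k|^2/n\big].\tag{2}$$

*Proof.* Under any policy, the likelihood of $A$ is proportional to $\prod_{j<k}\exp(-|x_{j+1}-Ax_j-Bu_j|^2/2)$. Completing the square gives the posterior, and (1) gives the rest. ∎

We measure the uncertainty of an information matrix $D\succ0$ by
$$\chi_D(t)=\det(I+tD^{-1}),\qquad W(D)=\langle\chi_D\rangle=\sum_{j=0}^na_j(D),\qquad V(D)=W(D)-1,$$
where $a_j(D)=j!\,e_j(D^{-1})$. Each $a_j$ is nonincreasing in $D$, and $a_j(D)\le(\operatorname{tr}D^{-1})^j$. Thus $W(D)\le1/(1-\operatorname{tr}D^{-1})$ when $\operatorname{tr}D^{-1}<1$.

The matrix determinant lemma gives
$$(1+x^\top D^{-1}x)\,\chi_{D+xx^\top}(t)=\chi_D(t)\big(1+x^\top(D+tI)^{-1}x\big).\tag{3}$$
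Write $\chi_k=\chi_{D_k}$. Since $\chi_D'=\chi_D\operatorname{tr}(D+tI)^{-1}$, every policy satisfies
$$\mathbb E[s_{k+1}^2\chi_{k+1}\mid\mathcal F_k]=\chi_k+s_k^2\chi_k'+\chi_k\,m_k^\top(D_k+tI)^{-1}m_k.\tag{4}$$
Rank-one updates of characteristic polynomials are used similarly in volume sampling [17] and in the method of interlacing families [18]. We combine (4) with integration by parts:
$$\langle f\chi_D'\rangle=\langle(f-f')\chi_D\rangle-f(0).\tag{5}$$

We also need a bound on Gaussian ratios.

**Lemma 2.** For $g\sim\mathcal N(0,I)$, $M\succeq0$, $P\succ0$, $b\ge0$ and $0\le\alpha\le1$,
$$\mathbb E\frac{g^\top Mg}{(b+g^\top Pg)^\alpha}\ge\frac{\operatorname{tr}M}{(b+\operatorname{tr}P+2\|P\|)^\alpha}.$$

*Proof.* Assume $M\ne0$, and weight the law of $g$ by $g^\top Mg/\operatorname{tr}M$. The weighted mean of $g^\top Pg$ is $\operatorname{tr}P+2\operatorname{tr}(MP)/\operatorname{tr}M\le\operatorname{tr}P+2\|P\|$. Apply Jensen's inequality. ∎

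Define
$$\varepsilon(D)=\operatorname{tr}D^{-1}-1,\qquad \tau(D)=\Big(\max\{\varepsilon(D),0\}+\frac1{W(D)}\Big)^{-1},$$
$$\Phi(D)=\int_0^TV(D+yI)\,dy,\qquad \nu(D)=\log\det(I+TD^{-1}).$$
With $G(y)=e^{-y}\chi_D(y)$, the relation $\chi_{D+yI}(t)=\chi_D(y+t)/\chi_D(y)$ yields
$$W(D+yI)=\frac1{G(y)}\int_y^\infty G(t)\,dt,\qquad -\frac{d}{dy}W(D+yI)\Big|_{y=0}=\varepsilon(D)W(D)+1.\tag{6}$$
For $\varepsilon(D)\ge0$, the number $\tau(D)$ is therefore the time constant of $W$ under unit excitation.

**Lemma 3.** For every $D\succ0$:

(a) $\|D^{-1}\|_F\le6/\tau(D)$ and $\tau(D)\le12\sqrt n$.

(b) $\Phi(D)\le C\min\{\ell(1+\tau(D)),\sqrt n\}\,V(D)+C\ell\,\nu(D)$.

*Proof.* Let $p_i$ be the eigenvalues of $D^{-1}$. We omit the argument $D$.

(a) Put $F=\|D^{-1}\|_F$. The function $u\mapsto\sqrt u-\log(1+\sqrt u)$ is concave and vanishes at zero, so it is subadditive. Hence
$$G(t)=e^{\varepsilon t}\prod_i(1+tp_i)e^{-tp_i}\le e^{\varepsilon t}(1+tF)e^{-tF}.$$
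If $\varepsilon\le F/2$, integration gives $W\le6/F$. Otherwise $F<2\varepsilon$. In both cases $F\le6/\tau$.

If $\operatorname{tr}D^{-1}\le1/2$, then $\tau\le W\le2$. Otherwise $F\ge1/(2\sqrt n)$, so $\tau\le12\sqrt n$.

(b) The function $h(y)=\operatorname{tr}(D+yI)^{-1}$ is convex and decreasing, and $\int_0^Th=\nu$. Let $y_0\le n$ and $y_1\le2n$ be the first $y\ge0$ with $h(y)\le1$ and $h(y)\le1/2$, respectively. We split the integral defining $\Phi$ at these points.

On $[y_1,T]$ we have $V(D+yI)\le2h(y)$, which contributes at most $2\nu$.

On $(y_0,y_1)$, convexity gives $1-h(y)\ge(y-y_0)/(2(y_1-y_0))$. Also $W(D+yI)\le\min\{n+1,1/(1-h(y))\}$. This interval contributes at most $C\ell y_1$, and $y_1\le2\nu$.

It remains to treat $[0,y_0]$ when $\varepsilon>0$. The numbers $\varepsilon_i=p_i-p_i/(1+y_0p_i)$ are positive and sum to $\varepsilon$, so $p_i\le\varepsilon+1/y_0$. For $y\le y_0$,
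$$(\log G)'(y)=h(y)-h(y_0)=\Big(1-\frac y{y_0}\Big)\sum_i\frac{\varepsilon_i}{1+yp_i}\ge\frac{1-y/y_0}{1+y/y_0}\cdot\frac{\varepsilon}{1+\varepsilon y}\ge\frac\varepsilon{1+\varepsilon y}-\frac2{y_0}.$$
Thus $G(y)\ge e^{-2}(1+\varepsilon y)$. By (6), the contribution is at most $e^2W\Lambda$, where $\Lambda=\varepsilon^{-1}\log(1+\varepsilon y_0)$. Here $W\le2V$, because $V\ge\operatorname{tr}D^{-1}>1$.

Jensen's inequality gives $1=h(y_0)\le(1+\varepsilon)/(1+y_0(1+\varepsilon)/n)$. Hence $y_0\le\varepsilon n$ and $\Lambda\le\varepsilon^{-1}\log(1+\varepsilon^2n)\le\sqrt n$.

Moreover, $\Lambda\le y_0\le W$ because $G\ge1$ on $[0,y_0]$, and $\Lambda\le\ell\max\{1,1/\varepsilon\}$ because $y_0\le n$. Since $\min\{W,1/\varepsilon\}\le2\tau$, we obtain $\Lambda\le\ell(1+2\tau)$. ∎

### B. Gain scheduling approach

Following [14], we schedule the controller on the change of the estimate, $\Delta_{s,k}=\hat A_k-\hat A_0$:
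$$u_k=Kx_k+K_s\Delta_{s,k}x_k+B^\dagger m_k,\qquad K=-B^\dagger\hat A_0,\quad K_s=-B^\dagger.\tag{7}$$
Unlike in [14], the scheduling variable is updated at every step. The predicted state $m_k$ of Lemma 1 serves as the exploration signal. The choice $m_k\equiv0$ is certainty equivalence, and we denote its regret by $R_T^{\rm ce}$. Put
$$U_k=s_k^2W(D_k),\qquad L_k=U_k+7V(D_k)+7\Phi(D_k).$$

**Lemma 4.** If $m_k=0$, then
$$\mathbb E[L_{k+1}\mid\mathcal F_k]\le L_k-(s_k^2-1)+V(D_k+TI).\tag{8}$$
Consequently, if $m_k=0$ for all $k\ge q$, then
$$\sum_{k=q}^{T-1}\mathbb E[s_k^2-1]\le\mathbb E\big[U_q-1+7V(D_q)+8\Phi(D_q)\big].\tag{9}$$

*Proof.* By (4) and (5), $\mathbb E[U_{k+1}\mid\mathcal F_k]=U_k-(s_k^2-1)+V(D_k)$. Since $s_k\ge1$, we also have $D_{k+1}\succeq D_k+g_kg_k^\top$.

For any $D\succ0$, (3) gives
$$W(D)-W(D+gg^\top)=\frac{g^\top Mg}{1+g^\top D^{-1}g},\qquad M=\big\langle\chi_D\,(D^{-1}-(D+tI)^{-1})\big\rangle\succeq0 .$$
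Here $\operatorname{tr}M=\varepsilon(D)W(D)+1$. By Lemma 2, the expected decrease of $W$ is at least
$$\frac{\varepsilon(D)W(D)+1}{1+3\operatorname{tr}D^{-1}} .$$

If $\operatorname{tr}D_k^{-1}\ge2$, this shows that $V$ decreases in expectation by at least $V(D_k)/7$. Otherwise, apply the bound to $D_k+yI$ and integrate over $y\in[0,T]$ using (6). Then $\Phi$ decreases in expectation by at least $(V(D_k)-V(D_k+TI))/7$. Neither $V$ nor $\Phi$ can increase, so (8) follows.

Summing (8) gives (9), since $L_T\ge1$ and $T\,V(D_q+TI)\le\Phi(D_q)$. ∎

### C. Bounds for arbitrary exploration

The following bounds hold for every policy. Part (c) uses the log-determinant argument familiar from stochastic regression [19].

**Proposition 1.**

(a) $\mathbb EU_\kappa\le R_T+1$ for every stopping time $\kappa\le n$.

(b) $\sum_{k=0}^n\mathbb EV(D_k)\le R_T$.

(c) $\nu(D_0)\le3R_T$.

*Proof.* Assume $R_T<\infty$. The last term of (4) is a polynomial in $t$ with nonnegative coefficients. Comparing coefficients gives
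$$\mathbb E[s_{k+1}^2a_j(D_{k+1})\mid\mathcal F_k]\ge a_j(D_k)+s_k^2a_{j+1}(D_k),$$
where $a_0=1$ and $a_j=0$ for $j>n$. Therefore the nonnegative process
$$Y_k=\sum_{i<k}(s_i^2-1)+s_k^2\sum_{j=0}^{T-1-k}a_j(D_k)-1$$
satisfies
$$\mathbb E[Y_{k+1}\mid\mathcal F_k]\ge Y_k+\sum_{j=1}^{T-2-k}a_j(D_k),\qquad \mathbb EY_{T-1}\le R_T .$$
For $k\le n$, the last sum equals $V(D_k)$, and $Y_k\ge U_k-1$. Optional stopping gives (a), and summation gives (b).

For (c), use
$$\log\det(D_k+(j+1)I)\le\log\det(D_{k+1}+jI)+\operatorname{tr}D_k^{-1}$$
with $j=T-2-k$. Summing over $k$ gives
$$\log\det(I+(T-1)D_0^{-1})\le\sum_{k=1}^{T-1}\big(\log s_k^2+\operatorname{tr}D_{k-1}^{-1}\big).$$
Each of the two summands has expectation at most $\mathbb E[s_k^2-1]$. The left side is thus at most $2R_T$, and by concavity it is at least $\frac34\nu(D_0)$. ∎

## IV. Dual Control

Section IV-A presents the design, Section IV-B compares it with all other policies, and Section IV-C discusses its scope.

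### A. Proposed algorithm

The design rests on the following balance. Left to itself, the loop pays about $W(D)$ per step for about $\tau(D)$ steps. Probing lowers $W$, but multiplying $\det D$ by $\rho$ in this way also multiplies the innovation variance $s_k^2$ by about $\rho$. We therefore probe the least known directions until $\rho$ is comparable to $\tau$.

Let $d_1\le\dots\le d_n$ be the eigenvalues of $D_0$, with orthonormal eigenvectors $v_i$, and put $r=\min\{n,\ell^2\}$. For $\lambda\ge d_1$, obtain $D^\lambda$ from $D_0$ by replacing $d_i$ with $\max\{d_i,\lambda\}$ for $i\le r$. This is water-filling restricted to $r$ directions.

**Algorithm 1: Dual control by water-filling and gain scheduling**

1. If $\tau(D_0)\le\ell$, set $\lambda=d_1$. Otherwise choose any solution $\lambda>d_1$ of
$$\tau(D^\lambda)=\ell\,\frac{\det D^\lambda}{\det D_0}.\tag{10}$$
2. Set $\bar D=D^\lambda$, $\rho=\det\bar D/\det D_0$ and $q=\#\{i\le r:d_i<\lambda\}$.
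3. For $k=0,\dots,q-1$, apply (7) with $m_k=\sqrt{(\lambda-d_{k+1})(1+s_k^2)}\;v_{k+1}$.
4. For $k\ge q$, apply (7) with $m_k=0$.

Equation (10) has a solution because both sides are continuous and only the left side is bounded. The design does not depend on $T$. We denote the regret of Algorithm 1 by $R_T^{\rm alg}$ and the least eigenvalue of $\bar D$ by $\lambda_-$.

**Lemma 5.** If $q\ge1$, then:

(a) $\rho\le12\sqrt n/\ell$, $\ \log\rho\le\ell$, $\ W(\bar D)\ge\ell\rho$ and $\operatorname{tr}\bar D^{-1}\le1+1/(\ell\rho)$.

(b) $1/\lambda_-\le6/(\ell\rho)$ and $q/\lambda\le6/\rho$.

(c) $0\le\log(\lambda/\lambda_-)\le1/\ell$ and $1\le\lambda\le2n$.

(d) $\sum_{i\le q}(1/d_i-1/\lambda)\le\rho/\lambda$ and $\operatorname{tr}D_0^{-1}\le1+7/\ell$.

*Proof.* Part (a) follows from $\tau(\bar D)=\ell\rho$ and Lemma 3(a). That lemma also gives $\max\{1/\lambda_-,\sqrt q/\lambda\}\le\|\bar D^{-1}\|_F\le6/(\ell\rho)$. Since $\sqrt q\le\ell$, (b) follows.

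If $\lambda_-<\lambda$, then $q=r=\ell^2$ and $\lambda_-=d_{r+1}$. In that case $(\lambda/\lambda_-)^{\ell^2}\le\rho\le e^\ell$, which proves the first claim of (c). Part (b) gives $\lambda\ge1$. Since $W(\bar D)\ge6$, we have $\operatorname{tr}\bar D^{-1}\ge5/6$. Hence $\lambda_-\le6n/5$ and $\lambda\le2n$.

Finally, $\sum_{i\le q}(\lambda/d_i-1)\le\prod_{i\le q}(\lambda/d_i)=\rho$ and $\rho/\lambda\le6/\ell$. Together with (a), this proves (d). ∎

### B. Theoretical analysis

The main result determines the optimal regret and shows that Algorithm 1 nearly attains it.

**Theorem 1.** Let Assumption 1 hold and let $T\ge4n$. With $\rho$ and $\bar D$ from Algorithm 1, put
$$\Psi=\rho\sum_{j=1}^nj!\,e_j(\bar D^{-1})+\log\det(I+TD_0^{-1}).$$
Then
$$c\,\Psi\le R_T^\star\le R_T^{\rm alg}\le C\ell^2\,\Psi .$$

*Proof.* We have $\Psi=\rho V(\bar D)+\nu(D_0)$. Part I proves the lower bound. Parts II and III bound the cost of exploration and the uncertainty that remains after it. We work in the basis $v_1,\dots,v_n$.

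**Part I. Lower bound.** Fix a policy with $R_T<\infty$. By Proposition 1(c), it suffices to prove $R_T\ge c\rho V(\bar D)$. For $\rho<30$, this follows from $R_T\ge V(D_0)\ge V(\bar D)$. Assume $\rho\ge30$. Then $q\ge1$, and Lemma 5(a) gives $n>\ell^2\ge q$.

Let $H_k$ be the principal block of $D_k$ on the coordinates $q+1,\dots,n$, and let $S_k$ be its $q\times q$ Schur complement. Both matrices are nondecreasing in $k$. Define
$$\zeta_k=s_k^2\frac{\det S_0}{\det S_k}\le s_k^2,\qquad \theta(t)=\frac t{t+\lambda_-},\qquad f(t)=\Big(1+\frac t\lambda\Big)^q,$$
$$Z_k=\big\langle f\,\zeta_k^{\theta}\,\chi_{H_k}\big\rangle .$$
Then $Z_0=W(\bar D)$. We show that $Z_k$ is controlled by the regret and that no policy can reduce it quickly.

*Step 1: an upper bound on $Z_k$.* The Schur complement of $H_k+tI$ in $D_k+tI$ dominates $S_k+tI$. Hence $\chi_k\ge\chi_{H_k}\chi_{S_k}$.

The function $u\mapsto\log(1+te^{-u})$ is convex. Its slope at $u=\log\lambda$ is $-\theta_0$, where $\theta_0=t/(t+\lambda)$. Applying the tangent bound to the eigenvalues of $S_k$ gives
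$$\chi_{S_k}(t)\ge f(t)\,\alpha^{\theta_0},\qquad \alpha=\frac{\lambda^q}{\det S_k}=\frac{\rho\zeta_k}{s_k^2}\le\rho .$$
By Lemma 5(c), $0\le\theta-\theta_0\le\log(\lambda/\lambda_-)\le1/\ell$. Since $\rho^{1/\ell}\le e$,
$$\zeta_k^\theta=(s_k^2/\rho)^\theta\alpha^\theta\le e\,(1+s_k^2/\rho)\,\alpha^{\theta_0}.$$
Consequently,
$$Z_k\le e\,(1+s_k^2/\rho)\,W(D_k).\tag{11}$$

*Step 2: the drift of $Z_k$.* Let $z$ consist of the last $n-q$ coordinates of $x_{k+1}/s_k$. Given $\mathcal F_k$, it is Gaussian with identity covariance and a mean chosen by the policy. We have $H_{k+1}=H_k+s_k^2zz^\top$. Since $\det D_k=\det H_k\det S_k$,
$$\zeta_{k+1}=\zeta_k\,(s_k^{-2}+z^\top H_k^{-1}z).$$
Therefore (3) gives
$$\zeta_{k+1}^\theta\chi_{H_{k+1}}=\zeta_k^\theta\chi_{H_k}\,\frac a{b^{1-\theta}},$$
where
$$a=s_k^{-2}+z^\top(H_k+tI)^{-1}z,\qquad b=s_k^{-2}+z^\top H_k^{-1}z .$$

Express $z$ in an eigenbasis of $H_k$, whose eigenvalues satisfy $h_i\ge\lambda_-$. The pair $(a,b)$ is a combination of $(1,1)$ and the vectors $(1/(h_i+t),1/h_i)$, with coefficients $s_k^{-2}$ and $z_i^2$. Each of these vectors $(a',b')$ satisfies $(1-\theta)b'\le a'\le b'$. In particular $a\le b$, and the derivative of $a/b^{1-\theta}$ along $(a',b')$ is
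$$b^{\theta-1}\big(a'-(1-\theta)(a/b)\,b'\big)\ge0 .$$
So the ratio is nondecreasing in $s_k^{-2}$ and in each $z_i^2$.

The $z_i^2$ are conditionally independent, and each is stochastically smallest when $z_i$ has mean zero. Replacing $s_k^{-2}$ by zero and centering $z$ can therefore only lower the expectation. By Lemma 5(a) and (b), $\operatorname{tr}H_k^{-1}+2\|H_k^{-1}\|\le1+13/(\ell\rho)\le1+3/\rho$. Lemma 2 now yields
$$\mathbb E\big[a/b^{1-\theta}\mid\mathcal F_k\big]\ge\frac{\operatorname{tr}(H_k+tI)^{-1}}{1+3/\rho}.$$

Put $F=f\zeta_k^\theta$, so that $F(0)=1$. If $s_k^2\le\rho$, then Lemma 5 gives
$$\frac{F'}F=\frac q{\lambda+t}+\theta'\log\zeta_k\le\frac q\lambda+\frac{\log\rho}{\lambda_-}\le\frac{12}\rho .$$
Using (5), we conclude that on $\{s_k^2\le\rho\}$,
$$\mathbb E[Z_{k+1}\mid\mathcal F_k]\ge\frac{\langle F\chi_{H_k}'\rangle}{1+3/\rho}\ge\frac{(1-12/\rho)Z_k-1}{1+3/\rho}\ge\Big(1-\frac{15}\rho\Big)Z_k-1.\tag{12}$$

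*Step 3: stopping.* Let $k_0=\lfloor\rho/30\rfloor\le n$. Let $\kappa$ be the smaller of $k_0$ and the first $k$ with $s_k^2>\rho$. Since $Z_k\ge0$, the drift bound (12) also holds for the stopped process. Hence
$$\mathbb EZ_\kappa\ge\tfrac12W(\bar D)-\rho/30 .$$
On the other hand, (11) gives $Z_\kappa\le2e\,(U_\kappa/\rho+W(D_{k_0}))$. Proposition 1(a), (b) and the monotonicity of $V(D_k)$ imply
$$\mathbb EZ_\kappa\le2e\Big(\frac{R_T+1}\rho+1+\frac{R_T}{k_0+1}\Big)\le4e+\frac{62e\,R_T}\rho .$$
Since $W(\bar D)\ge6\rho\ge180$, these two inequalities give $R_T\ge\rho W(\bar D)/(248e)$.

**Part II. Cost of exploration.** If $q=0$, then $\tau(D_0)\le\ell$. In this case (9) and Lemma 3(b) give $R_T^{\rm alg}\le8V(D_0)+8\Phi(D_0)\le C\ell^2\Psi$.

Assume from now on that $q\ge1$. For $0\le k\le q$, put
$$f_k(t)=\prod_{i=k+1}^q\frac{\lambda+t}{d_i+t},\qquad b_k=\mathbb E\big[s_k^2\langle f_k\chi_k\rangle\big].$$
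Then $b_0=\rho W(\bar D)$ and $b_q=\mathbb EU_q$. By Lemma 5, $-f_k'/f_k\le\eta:=\rho/\lambda$ and $q\eta\le6$. Since $f_k(0)\ge1$, (5) gives
$$\langle f_{k+1}\chi_k'\rangle\le(1+\eta)\langle f_{k+1}\chi_k\rangle-1 .$$
Since $D_k\succeq D_0$, the exploration signal satisfies
$$m_k^\top(D_k+tI)^{-1}m_k\le(1+s_k^2)\frac{\lambda-d_{k+1}}{d_{k+1}+t}.$$
Inserting both bounds into (4), and using $f_k\chi_k\le f_0\chi_0$, we obtain
$$b_{k+1}+\mathbb Es_k^2\le(1+\eta)\,\mathbb E\big[(1+s_k^2)\langle f_k\chi_k\rangle\big]\le(1+\eta)(b_k+b_0).$$
By induction,
$$\mathbb EU_q+\sum_{k<q}\mathbb Es_k^2\le e^6(q+1)\,\rho W(\bar D).\tag{13}$$

**Part III. Uncertainty after exploration.** For $i\le q$, we have
$$(D_q^{-1})_{ii}\le\xi_i:=\big((D_0+x_ix_i^\top)^{-1}\big)_{ii},$$
where $x_i$ is the state at time $i$. Condition on $\mathcal F_{i-1}$, and abbreviate $d=d_i$, $\mu=\sqrt{\lambda-d}$ and $s=s_{i-1}$. Write $g^{(j)}$ for the coordinates of $g_{i-1}$. The Sherman–Morrison formula gives $\xi_i=Q/(dQ+X^2)$, where
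$$X=\mu+\frac{s\,g^{(i)}}{\sqrt{1+s^2}},\qquad Q=\frac{1+s^2\sum_{j\ne i}(g^{(j)})^2/d_j}{1+s^2}.$$

These two variables are conditionally independent. By Lemma 5(d), $\mathbb EQ\le1+\beta$ with $\beta=7/\ell$. Since $\xi_i$ is increasing and concave in $Q$,
$$\mathbb E\xi_i\le(1+\beta)\,\mathbb E[1/\Omega],\qquad \Omega=(1+\beta)d+X^2 .$$
Put $\omega=\lambda+\beta d$. Then $\omega-\Omega=\mu^2-X^2$ has nonpositive mean and second moment at most $4\mu^2+3\le7\omega$. The identity
$$\frac\omega\Omega=1+\frac{\omega-\Omega}\omega+\frac{(\omega-\Omega)^2}{\omega\Omega}$$
and the bound $\Omega\ge d$ give $\mathbb E[\omega/\Omega]\le1+7/d$. Moreover,
$$(1+\beta)\lambda/\omega\le1+\beta(\lambda-d)/\lambda\le1+\beta\log(\lambda/d).$$
Hence
$$\mathbb E[\xi_i\mid\mathcal F_{i-1}]\le\frac{\pi_i}\lambda,\qquad \pi_i=\Big(1+\frac7{d_i}\Big)\Big(1+\beta\log\frac\lambda{d_i}\Big).$$
Since $1/d_i\le\rho/\lambda$, we have $\prod_i\pi_i\le\exp(7q\rho/\lambda+\beta\log\rho)\le e^{49}$.

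Fix $y,t\ge0$ and let $\varphi(p)=p/(1+yp)$. The function $\log(1+t\varphi(p))$ is increasing and concave. Its sum over the eigenvalues of $D_q^{-1}$ is thus at most its sum over the diagonal entries. This gives
$$\chi_{D_q+yI}(t)\le\prod_{i\le q}\big(1+t\varphi(\xi_i)\big)\prod_{i>q}\big(1+t\varphi(1/d_i)\big).$$
By concavity, $\mathbb E[\varphi(\xi_i)\mid\mathcal F_{i-1}]\le\pi_i\varphi(1/\lambda)$. Condition successively for $i=q,\dots,1$, expand the product, and integrate in $t$. We obtain
$$\mathbb EV(D_q+yI)\le e^{49}\,V(\bar D+yI)\qquad\text{for all }y\ge0.\tag{14}$$

Finally, $|m_k|^2/n\le4s_k^2$ because $\lambda\le2n$. By (2), (9), (13) and (14),
$$R_T^{\rm alg}\le5\sum_{k<q}\mathbb Es_k^2+\mathbb E\big[U_q-1+7V(D_q)+8\Phi(D_q)\big]\le C\ell^2\Psi.\tag{15}$$
The last step uses $q\le\ell^2$, $W(\bar D)\le2V(\bar D)$, $\nu(\bar D)\le\nu(D_0)$, and Lemma 3(b) with $\tau(\bar D)=\ell\rho$. ∎

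The next result determines the largest possible value of probing, up to logarithms.

**Theorem 2.** Under the assumptions of Theorem 1, $R_T^{\rm ce}\le C\sqrt n\,R_T^\star$. Conversely, for every sufficiently large $n$ and $T=4n$, there is a $D_0$ such that
$$R_T^{\rm ce}\ge c\,\frac{\sqrt n}{\ell^4}\,R_T^{\rm alg}.$$

*Proof.* By (9), $R_T^{\rm ce}\le8V(D_0)+8\Phi(D_0)$. Lemma 3(b) and Proposition 1 give the first claim.

For the second claim, let $n$ be large, so that $r=\ell^2$. Choose
$$d_1=\dots=d_r=\sqrt n,\qquad d_{r+1}=\dots=d_n=\frac{n-r}{1+5\ell/\sqrt n}.$$
Write $W_0=W(D_0)$, $G(t)=e^{-t}\chi_0(t)$ and $t_0=\ell\sqrt n$.

**Part I. Algorithm 1.** For $t\le2t_0$, the last $n-r$ eigenvalues alone give
$$(\log G)'(t)\ge\frac{5\ell}{\sqrt n}-\frac{2t}n\ge\frac\ell{\sqrt n}.$$
Thus $G(t+t_0)\ge e^{\ell^2}G(t)\ge e^{\ell^2}$ on $[0,t_0]$. It follows that $W_0\ge n$ and $\int_0^{t_0}G\le e^{-\ell^2}W_0$.

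Recall that $\rho W(\bar D)=\int_0^\infty Gf_0$, where $f_0\le\rho\le2\sqrt n$. Here $\lambda=\sqrt n\,\rho^{1/r}\le\sqrt n(1+2/\ell)$. For $t\ge t_0$, this gives $f_0(t)\le\exp(r(\lambda-\sqrt n)/t)\le e^2$. Hence $\rho W(\bar D)\le(1+e^2)W_0$.

Also $\nu(D_0)\le T\operatorname{tr}D_0^{-1}\le8W_0$. Theorem 1 yields $R_T^{\rm alg}\le C\ell^2W_0$.

**Part II. Certainty equivalence.** For $m_k=0$, (3) implies
$$\chi_{k+1}\ge\chi_k\,\frac{g_k^\top(D_k+tI)^{-1}g_k}{g_k^\top D_k^{-1}g_k}.$$
We have $\operatorname{tr}D_0^{-1}+2\|D_0^{-1}\|\le1+2\ell^2/\sqrt n$. Lemma 2 and (5) therefore give
$$\mathbb EW(D_{k+1})\ge(1-2\ell^2/\sqrt n)\,\mathbb EW(D_k)-1 .$$
For $k\le\sqrt n/(4\ell^2)$, it follows that $\mathbb EV(D_k)\ge W_0/2-k-1\ge W_0/4$. By Proposition 1(b), $R_T^{\rm ce}\ge\sqrt n\,W_0/(16\ell^2)$. ∎

We now turn to the objective of [14], which is to reach a robust certificate at the least exploration cost. Fix $\delta\in(0,1)$ and $c_\delta\ge4n$ such that an $n\times n$ standard Gaussian matrix has squared spectral norm at most $c_\delta$ with probability at least $1-\delta$. By Lemma 1, at an almost surely finite stopping time $N$, the set
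$$\Theta_N=\{A:(A-\hat A_N)D_{N-1}(A-\hat A_N)^\top\preceq c_\delta I\}$$
contains $A_{tr}$ with probability at least $1-\delta$.

Call a policy together with $N$ *certifying* if, almost surely, some state feedback stabilizes all of $\Theta_N$ with a common quadratic Lyapunov function. Its exploration cost is $J=\frac1n\mathbb E\sum_{k=1}^N|x_k|^2$.

**Corollary 1.** Let Assumption 1 hold and let $D_0\preceq\frac12c_\delta I$. Every certifying strategy satisfies
$$J\ge c\,\big(\rho V(\bar D)+c_\delta\big).$$
For $\gamma>1$, put $d_\gamma=c_\delta/(1-1/\gamma)^2$, and stop Algorithm 1 at the first $N>q$ with $D_{N-1}\succeq d_\gamma I$. This strategy is certifying, and
$$J\le C\ell^2\big(\rho V(\bar D)+d_\gamma\big).$$
With probability at least $1-\delta$, the feedback $K_{\rm new}=-B^\dagger\hat A_N$ is stabilizing and has $\mathcal L_2$-gain at most $\gamma$ from $w$ to $x$.

*Proof.* **Part I. Lower bound.** The set $\Theta_N$ contains $\hat A_N\pm\Delta$ for $\Delta=\sqrt{c_\delta}\,D_{N-1}^{-1/2}$. If both closed loops are strict contractions in one norm, then so is $\Delta$. Its spectral radius is then below one, so $D_{N-1}\succ c_\delta I$. Taking traces gives $J\ge c_\delta/2\ge2n$.

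Continue the strategy with $m_k=0$ for $k\ge N$. Then $s_N^2-1\le|x_N|^2/(4n)$, and $\mathbb E[s_{k+1}^2\mid\mathcal F_k]\le1+s_k^2/4$ on $\{k\ge N\}$. By (2), the continued policy has
$$R_{4n}\le J+\tfrac43(4n+J/4)\le4J .$$
Theorem 1 completes the lower bound.

**Part II. Upper bound.** For $A\in\Theta_N$ we have $\|A+BK_{\rm new}\|=\|A-\hat A_N\|\le1-1/\gamma$. This gives the certificate and the gain bound.

Next, $D_{q+j}\succeq\sum_{k=q}^{q+j-1}g_kg_k^\top$. For $j\ge n$, the least singular value of an $n\times j$ standard Gaussian matrix is below $\sqrt j-\sqrt n-t$ with probability at most $e^{-t^2/2}$ [20, Thm. II.13]. Hence $\mathbb P(N>q+j+1)\le e^{-j/8}$ for $j\ge16d_\gamma$, and $\mathbb EN\le Cd_\gamma$.

Take $T=4n$ in (8), so that $V(D_k+TI)\le1/3$. Summing up to $N$ gives
$$J\le5\sum_{k<q}\mathbb Es_k^2+\mathbb EL_q+\tfrac43\mathbb EN\le C\ell^2\Psi+Cd_\gamma .$$
The last step uses (15), which also holds for $q=0$. Finally, $W(D_0)\ge e^{-T}\chi_0(T)$ implies
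$$\nu(D_0)\le4n+V(D_0)\le c_\delta+\rho V(\bar D).\qquad∎$$

### C. Discussion

Theorem 1 shows that, in this class of systems, the architecture of [14] with continual rescheduling captures the benefit of dual control up to a factor $O(\log^2n)$. The competing policies may choose their probing directions adaptively and probe at any time. Algorithm 1 fixes its directions and the number of probes in advance. Its exploration phase lasts at most $\ell^2$ steps, yet omitting it can cost a factor of order $\sqrt n/\ell^4$. The analysis does not use the approximation of the empirical covariance in [14, Ass. 2].

The bounds also identify the exponential start-up cost. Let $D_0=(n/a^2)I$ and $T=4n$. By Proposition 1, (9) and Lemma 3(b), $R_T^\star$ equals $W(D_0)$ up to factors polynomial in $n$. Laplace's method applied to $\int_0^\infty e^{-t}(1+ta^2/n)^n\,dt$ gives
$$\lim_{n\to\infty}\frac1n\log R_T^\star=\begin{cases}0,&0<a\le1,\\ \log a^2-1+a^{-2},&a>1.\end{cases}$$
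This is the ensemble that [11] uses, with $a^2=40$ and no noise, to prove an exponential lower bound with high probability. For the expected cost with noise, the formula gives the exact exponent and the threshold.

The lower bound of Theorem 1 extends to unknown input matrices of any rank. Suppose the rows of $[A_{tr}\ B_{tr}]$ are independent Gaussians with a common precision matrix, and let $D_0$ be its state block. Given $B_{tr}$, the rows of $A_{tr}$ have covariance $D_0^{-1}$. Any policy is then a policy for (1) with input matrix $I$ and input $B_{tr}u_k$. Hence $\frac1n\mathbb E\sum_{k=1}^T|x_k|^2\ge T+c\Psi$ in the general model of [14].

The upper bounds do not extend in this way. They use a known, right-invertible $B$ and a cost without an input penalty. Our constants are large, so the separation in Theorem 2 is an asymptotic statement. We do not know whether the factor $\ell^2$ can be replaced by a constant.

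## V. Conclusion

We studied minimum-variance dual control of fully actuated systems with a known input matrix, a matrix-normal prior and a horizon $T\ge4n$. A short water-filling exploration combined with gain scheduling is Bayes-optimal up to a factor $O(\log^2n)$, whereas certainty equivalence can lose nearly $\sqrt n$. The upper and lower bounds both follow from one identity for the characteristic polynomial of the posterior covariance. Comparable guarantees for unknown input matrices and for underactuated systems remain open.
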